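\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate,1]{label={\normalfont(\roman*)},leftmargin=1.6cm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{The Exact Smoothness of the Lasso Path and Feature Reduction for Sparse-Group Lasso via Interpolation}
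\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Screening rules for Lasso and Sparse-Group Lasso (SGL) are used to solve a model at many parameter values. They enclose the dual optimal solution in a ball built from an earlier solution, called an anchor, and each anchor costs a pass over the data. For $d$ parameters, nonexpansiveness shows that $O((L/r)^d)$ anchors give balls of radius $r$, where $L$ is a Lipschitz constant of the problem. We show that this exponent can be lowered whenever the relevant features have a bounded condition number $\kappa$. In the worst case, the Lasso path has smoothness of order exactly
\[
\nu^*(\kappa)=1+\tfrac{2}{\pi}\arctan\kappa^{-1/2},
\]
with bounds independent of the numbers of samples, features and kinks. As a result, $(L/r)^{1/\nu^*(\kappa)+o(1)}$ anchors suffice to screen the whole path of Lasso or nonnegative Lasso, and no rule based on inner products with the features has a better exponent. For SGL we give an exact method, \textbf{in}terpolated \textbf{f}eature \textbf{re}duction (InFre), that covers a rectangle of both parameters with $O((L/r)^{2/\nu})$ anchors. Here $\nu-1$ is optimal up to a factor $O(\log 2\kappa)$, and $\nu$ tends to the optimal value $3/2$ as $\kappa\to1$. All results are deterministic and hold for every response vector.
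\end{abstract}

\section{Introduction}

Sparse-Group Lasso \cite{Simon} adds the Lasso and group Lasso penalties, and so it has two parameters. They are usually chosen by solving the model on a fine grid. Safe screening \cite{ElGhaoui} lowers the cost by removing features whose coefficients are provably zero. Wang and Ye \cite{WY} extended it to SGL. They split each point of the dual set, which is the sum of a cube and a ball, into its two components. This gave the two-layer rule TLFre for SGL and the rule DPC for nonnegative Lasso.

These rules, like the other sequential rules \cite{EDPP,Fercoq,NdiayeSGL}, start from a solution at one parameter value and multiply its residual by the whole data matrix. We call such a parameter value an \emph{anchor}. One anchor can serve several parameter values \cite{Larsson}, and anchors can be placed adaptively \cite{Xiang}. How many anchors are needed to screen at \emph{all} parameter values?

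The known answers are of first order. The ball of TLFre contains the dual solution at the anchor. Balls of radius $r$ therefore need anchors that are $2r$-dense on the solution surface, and Lipschitz continuity bounds their number by $O(r^{-d})$ for $d$ parameters. The same rate appears for approximate regularization paths. A duality gap $\delta$, which corresponds to $r\approx\sqrt\delta$, is reached with $O(\delta^{-1/2})$ pieces \cite{MairalYu,Giesen,NdiayeGrid}, and this is optimal for piecewise constant paths \cite{Giesen}. Interpolation does better on a path with more than one derivative. However, the Lasso path can have exponentially many kinks \cite{MairalYu}.

In this paper, we show that the solutions do have more than one derivative in a mean square sense, however many kinks there are. Let $\kappa$ bound the condition number of the Gram matrix of the features that are active somewhere in the parameter range. Nothing is assumed about the other features or the response. Let
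\begin{align}\label{eq:nustar}
\nu^*(\kappa)=1+\frac2\pi\arctan\frac1{\sqrt\kappa}\in\left(1,\frac32\right].
\end{align}
\begin{enumerate}
\item For Lasso and nonnegative Lasso, linear interpolation with step $h$ has root mean square error $O(h^\nu)$ for every $\nu<\nu^*(\kappa)$. Hence $O(r^{-1/\nu})$ anchors suffice, and $O(\delta^{-1/(2\nu)})$ linear pieces give duality gap $\delta$ along the path (Theorem \ref{thm:lasso} and Corollary \ref{cor:lasso}).
\item For SGL with arbitrary group sizes, $O(r^{-2/\nu})$ anchors suffice for a rectangle of parameters. We may take $\nu=1+c/(\sqrt\kappa\log2\kappa)$ for every $\kappa$, and any $\nu<3/2$ when $\kappa$ is close enough to $1$ (Theorems \ref{thm:sgl} and \ref{thm:infre}).
\item For every $\kappa>1$, no exponent $\nu>\nu^*(\kappa)$ is possible for any of the three models. This holds even for rules that multiply the features by arbitrary vectors and have unlimited computing power (Theorem \ref{thm:lower} and Corollary \ref{cor:lower}).
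\end{enumerate}

The proofs rest on the decomposition of \cite{WY}. We show that its components are nearly as smooth as their sum, and we combine this with the linear equation in the KKT conditions. Several ingredients have precedents in analysis. Bourdaud and Meyer \cite{BM} and Oswald \cite{Oswald} proved that $u\mapsto|u|$ is bounded on the Sobolev space $H^\nu$ for $0\le\nu<3/2$; see also \cite{MN}. We need the sharp constant, for soft thresholding, and a version for Euclidean balls. For two functions on opposite half-lines, the constant is classical in the theory of Helson and Szeg\H{o} \cite{HS}. Gaining a little regularity by perturbing an $L^2$ estimate is an idea of Meyers \cite{Meyers}, and a similar arctangent occurs in the work of Piccinini and Spagnolo on planar elliptic equations \cite{PS}. We know of no earlier result of this kind for regularization paths.

Section \ref{sec:basics} fixes the setting. Section \ref{sec:smooth} proves the smoothness of the SGL solutions, and Section \ref{sec:rule} turns it into a screening method. Section \ref{sec:lasso} treats Lasso and nonnegative Lasso. The lower bounds are in Section \ref{sec:lower}.

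\textbf{Notation}: $\|\cdot\|$ is the Euclidean or spectral norm, $\mathcal B_\infty$ is the unit $\ell_\infty$ ball, and $\mathbf P_{\mathcal C}$ is the projection onto $\mathcal C$. Soft thresholding is $\mathcal S_1(\xi)=\xi-\mathbf P_{\mathcal B_\infty}(\xi)$. We write $z_\pm=\max(\pm z,0)$ and $\hat f(\omega)=\int f(x)e^{-i\ip{\omega}{x}}dx$. The set $\mathcal D_j$ consists of the $2^j$ dyadic subintervals of $[0,1]$ of length $2^{-j}$. Given an interval, $f_0$ and $f_1$ are the values of $f$ at its ends, and $\Delta f=f_1-f_0$. The letters $c,C$ denote positive constants that may change from line to line.

\section{Basics and Motivation}\label{sec:basics}

Let $\y\in\R^N$ and $\X\in\R^{N\times p}$, with columns $\x_i$ partitioned into groups $\X_g$ of sizes $n_g$. SGL minimizes $\frac12\|\y-\X\beta\|^2+\lambda(\alpha\sum_g\sqrt{n_g}\|\beta_g\|+\|\beta\|_1)$. We put $t=1/\lambda$ and divide $\beta$ by $\lambda$, which gives
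\begin{align}\label{eq:sgl}
\min_\beta\ \frac12\|t\y-\X\beta\|^2+\alpha\sum\nolimits_g\sqrt{n_g}\|\beta_g\|+\|\beta\|_1 .
\end{align}
Lasso is the case $\alpha=0$, and nonnegative Lasso adds the constraint $\beta\ge0$. By \cite[Section 3]{WY}, the dual optimal solution $\theta$ is the projection of $t\y$ onto
\[
\mathcal F^\alpha=\{\theta:\|\mathcal S_1(\X_g^T\theta)\|\le\alpha\sqrt{n_g}\text{ for all }g\},
\]
and each primal solution satisfies
\begin{align}\label{eq:kkt}
\theta=t\y-\X\beta,\qquad \mathcal S_1(\X_g^T\theta)\in\alpha\sqrt{n_g}\,\partial\|\beta_g\|,\qquad \mathbf P_{\mathcal B_\infty}(\X^T\theta)\in\partial\|\beta\|_1 .
\end{align}
For nonnegative Lasso, the dual constraints are $\x_i^T\theta\le1$, with equality if $\beta_i>0$.

We fix a \emph{window} of parameters. For SGL it is $[t_0,t_1]\times[\alpha_0,\alpha_1]$ with $t_0,\alpha_0>0$, and $d=2$. For the other two models it is $[t_0,t_1]$, with $\alpha_0=\alpha_1=0$ and $d=1$. Let $S$ be a set of features that supports a solution at every point of the window. Our only assumption is that
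\begin{align}\label{eq:cond}
\sigma\I\preceq\X_S^T\X_S\preceq\kappa\sigma\I\qquad\text{for some }\sigma>0 .
\end{align}
From now on, $\beta$ is the unique solution supported on $S$. Let $s$ be the total size of the groups that meet $S$, let $\y_S$ be the projection of $\y$ onto the range of $\X_S$, and let
\[
L=(t_1-t_0)\|\y_S\|+(\alpha_1-\alpha_0)\sqrt{s/\sigma}.
\]
The screening methods below do not need to know $S$, $\kappa$ or $L$.

A \emph{line} is an axis-parallel segment that crosses the whole window, parametrized affinely by $[0,1]$. Primes denote derivatives along it. We use the normalization
\[
\tau=\sigma\sqrt\kappa,\qquad \A=\X_S^T\X_S/\tau,\qquad \bb=\tau\beta_S,\qquad \xi=\X_S^T\theta,\qquad m=\kappa^{1/2}+\kappa^{-1/2}.
\]
The eigenvalues of $\A$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Therefore
\begin{align}\label{eq:linear}
\xi=t\X_S^T\y-\A\bb,\qquad \I+\A^2\preceq m\A .
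\end{align}

\begin{lemma}\label{lem:lip}
On every line, $\beta$ is Lipschitz, $\|\X\beta'\|\le L$, and $\|\bb'\|+\|\xi'\|\le3\sqrt{\kappa\sigma}L$.
\end{lemma}
\begin{proof}
For the problem restricted to $S$, the fit $\X\beta$ equals $t\y_S$ minus its projection onto a convex set. It is thus a nonexpansive function of $t\y_S$. If only $\alpha$ changes, adding the two subgradient inequalities gives
\[
\|\X\Delta\beta\|^2\le|\Delta\alpha|\sum\nolimits_g\sqrt{n_g}\|\Delta\beta_g\|\le|\Delta\alpha|\sqrt{s/\sigma}\,\|\X\Delta\beta\|.
\]
The remaining claims follow from (\ref{eq:cond}) and $\xi=\X_S^T(t\y_S-\X\beta)$.
\end{proof}

To go beyond Lipschitz continuity, we measure the distance of a function from its chords. For Lipschitz functions $f,g$ with values in a Euclidean space, let
\[
E(f,g;I)=|I|\int_I\ip{f'}{g'}-\ip{\Delta f}{\Delta g},\qquad e_j(f,g)=2^j\sum_{I\in\mathcal D_j}E(f,g;I).
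\]
We write $E(f;I)$ and $e_j(f)$ when $f=g$. These forms are positive semidefinite and vanish if one argument is affine. The form $E$ is unchanged by an affine change of variable. The number $e_j(f)$ is the squared $L^2$ distance between $f'$ and its averages over $\mathcal D_j$, so it decreases to $0$. By the Cauchy--Schwarz inequality,
\begin{align}\label{eq:chord}
\sup\nolimits_I\|f-(\text{chord of $f$ on }I)\|\le\tfrac12\sqrt{E(f;I)}.
\end{align}
Note also that $e_j(\theta)=e_j(\bb,\A\bb)/\tau$.

\begin{definition}
The dual solution has \emph{order} $\nu$ if, on every line and for all $j\ge0$,
\begin{align}\label{eq:order}
e_j(\theta)\le CL^2\,4^{-j(\nu-1)},
\end{align}
where $C$ depends only on $\kappa$ and $\nu$.
\end{definition}
By (\ref{eq:chord}), order $\nu$ implies that the interpolation error on cells of length $h=2^{-j}$ has root mean square $O(Lh^\nu)$. Lemma \ref{lem:lip} gives order $1$. Throughout, $\eps=\nu-1$.

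\section{The Smoothness of the Dual Optimal Solution of SGL}\label{sec:smooth}

\begin{theorem}\label{thm:sgl}
For the SGL problem under assumption (\ref{eq:cond}), the following hold:
\begin{enumerate}
\item For every $\kappa$, the dual solution has order $1+c/(\sqrt\kappa\log2\kappa)$, where $c>0$ is absolute.
\item For every $\nu<3/2$ there is $\kappa_\nu>1$ such that the dual solution has order $\nu$ if $\kappa\le\kappa_\nu$.
\end{enumerate}
\end{theorem}

The proof needs a Hardy-type inequality (Section \ref{ssec:hardy}) and an estimate for a single ball (Section \ref{ssec:ball}). Fix $\eps\in(0,1/2)$ and an integer $n$, and let $w_j=4^{\eps\min(j,n)}$. The cutoff $n$ only keeps the sums finite, and no constant depends on it. Define
\[
[f,g]=\sum_{j\ge1}(w_j-w_{j-1})e_j(f,g),\qquad [f]^2=[f,f],\qquad \tn{f}^2=[f]^2+\|f'\|_{L^2}^2 .
\]
We have $w_j-w_{j-1}\le2\eps w_j$, and summation by parts gives
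\begin{align}\label{eq:parts}
[f]^2\le\sum_{j\ge0}w_j\big(e_j(f)-e_{j+1}(f)\big)=[f]^2+e_0(f)\le\tn f^2 .
\end{align}
In this section, $C$ is absolute unless stated otherwise.

\subsection{A Hardy-Type Inequality}\label{ssec:hardy}

For an interval $I$, let $x_I=\|\Delta f\|/(\|f_0\|+\|f_1\|)\in[0,1]$, with $0/0=0$. This ratio is small unless $f$ comes near the origin on $I$. Let
\[
H_j^\gamma(f)=2^j\sum_{I\in\mathcal D_j}\|\Delta f\|^2x_I^\gamma .
\]

\begin{lemma}\label{lem:hardy}
For $2\eps<\gamma<1$, we have $\sum_{j\ge0}w_jH_j^\gamma(f)\le K(\eps,\gamma)\tn f^2$, where $K(\eps,\gamma)$ does not depend on the dimension. If $4\eps\le\gamma\le3/4$, then $K(\eps,\gamma)\le C/\gamma$.
\end{lemma}

\begin{proof}
We claim that, for every integer $J\ge1$ and $M=2^J$,
\begin{align}\label{eq:rec}
H^\gamma_{j+J}(f)\le\frac{C_0M^{-\gamma}}{1-\gamma}H_j^\gamma(f)+C_0M^{2\gamma}\big(e_j(f)-e_{j+J}(f)\big)
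\end{align}
with $C_0$ absolute. Rescale $I\in\mathcal D_j$ to $[0,1]$. Let $v=\Delta f$, $\mu=\|f_0\|+\|f_1\|$ and $x=x_I$. Let $v_i$ and $x_i$ be the mean slopes and the ratios of the $M$ subintervals, and let $V^2=M^{-1}\sum_i\|v_i-v\|^2$. It suffices to show that
\begin{align}\label{eq:local}
\frac1M\sum_i\|v_i\|^2x_i^\gamma\le\frac{C_0M^{-\gamma}}{1-\gamma}\|v\|^2x^\gamma+C_0M^{2\gamma}V^2 .
\end{align}
Let $\delta=M^{-\gamma}/2$. If $V\ge\delta\|v\|$, the left side is at most $\|v\|^2+V^2\le(1+\delta^{-2})V^2$, and we are done.

Suppose that $V<\delta\|v\|$. Then $f$ is within $\delta\|v\|$ of its chord at each node $i/M$. The subintervals with $\|v_i\|>2\|v\|$ contribute at most $4V^2$ to (\ref{eq:local}). For the others there are two cases.

\textbf{Case 1.} Let $x\le1/4$. The chord has norm at least $\mu/4$, so $\|f\|\ge\mu/8$ at the nodes. Hence $x_i\le8x/M$, which gives (\ref{eq:local}).

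\textbf{Case 2.} Let $x>1/4$. There is $z_0\in\R$ such that the chord has norm at least $\|v\||z-z_0|$ at each $z$. At most $4\delta M+1$ nodes are within $2\delta$ of $z_0$. If the left end $z$ of a subinterval is any other node, then $\|f(z)\|\ge\|v\||z-z_0|/2$, and so $x_i\le\min\{1,4/(M|z-z_0|)\}$. The sum of the $x_i^\gamma$ is therefore at most
\[
4\delta M+3+2\sum\nolimits_{k=1}^M(4/k)^\gamma\le CM^{1-\gamma}/(1-\gamma).
\]
Since $4x^\gamma\ge1$, we get (\ref{eq:local}) again.

Now let $J$ be the least positive integer with $C_02^{-J(\gamma-2\eps)}/(1-\gamma)\le1/2$. Multiply (\ref{eq:rec}) by $w_{j+J}\le4^{\eps J}w_j$ and sum over $j$ up to any finite bound. The first term on the right is absorbed by the left. We bound the levels $j<J$ by $H_j^\gamma(f)\le\|f'\|_{L^2}^2$, and the last term by (\ref{eq:parts}). This proves the lemma with $K=CJ4^{J(\gamma+\eps)}$. If $4\eps\le\gamma\le3/4$, then $J\le C/\gamma$.
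\end{proof}

\subsection{Decomposition with Respect to One Ball}\label{ssec:ball}

A vector and a subgradient at it tend to move in the same direction, by monotonicity. The next lemma says that little of this is lost in the form $[\cdot,\cdot]$.

\begin{lemma}\label{lem:ball}
Let $\rho>0$ be affine on $[0,1]$, and let $b,\zeta$ be Lipschitz with $\zeta\in\rho\,\partial\|b\|$ everywhere. Let $u=b+\zeta$ and $U=(u,\rho)$. Then
\begin{align}\label{eq:ball}
-[b,\zeta]\le\Gamma(\eps)\tn U^2,\qquad \tn b^2+\tn\zeta^2\le C(1+\Gamma(\eps))\tn U^2 .
\end{align}
Here $\Gamma(\eps)$ is finite, depends only on $\eps$, and is $O(\eps\log(1/\eps))$ as $\eps\to0$.
\end{lemma}

\begin{proof}
Let $a=\|b\|$, $v=\zeta/\rho$ and $z=\|u\|-\rho$. Since $\zeta$ is the projection of $u$ onto the ball of radius $\rho$, we have
\[
b=av,\qquad a=z_+,\qquad \rho(1-\|v\|)=z_-,\qquad v=u/\max(\rho,\|u\|).
\]
Rescale a dyadic interval $I$ to $[0,1]$. Where $a>0$, we have $\|v\|=1$. Where $a=0$, both $b'$ and $a'$ vanish almost everywhere. Hence $\ip{b'}{\zeta'}=a'\rho'+a\rho\|v'\|^2$ almost everywhere. Also,
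\[
\ip{\Delta b}{\Delta\zeta}=\Delta a\,\Delta\rho+(a_0\rho_1+a_1\rho_0)(1-\ip{v_0}{v_1}).
\]
We have $\int a'\rho'=\Delta a\,\Delta\rho$ because $\rho$ is affine, and $\int\|v'\|^2\ge\|\Delta v\|^2$. Moreover, $1-\ip{v_0}{v_1}\le\frac12\|\Delta v\|^2+(1-\|v_0\|)+(1-\|v_1\|)$. It follows that
\begin{align}\label{eq:cell}
-E(b,\zeta;I)\le(z_0)_+(z_1)_-+(z_1)_+(z_0)_-+\Big(\frac{a_0\rho_1+a_1\rho_0}2-\min_Ia\rho\Big)\|\Delta v\|^2 .
\end{align}
The first two terms vanish unless $z_0z_1<0$. In that case their sum is at most $|\Delta z|^2$, and the ratio $x_I$ of $z$ equals $1$.

For the last term, let $\ell=\|\Delta U\|$, $\mu=\|U_0\|+\|U_1\|$, $x=\ell/\mu$ and $E=E(U;I)$. The formula for $v$ gives $\|\Delta v\|\le Cx$. By (\ref{eq:chord}), $a$ and $\rho$ vary by at most $C(\ell+\sqrt E)$ on $I$. Since
\[
a_0\rho_1-a\rho\le a_0(\rho_1-\rho)_++\rho_1(a_0-a)_+,
\]
and similarly for $a_1\rho_0$, the bracket in (\ref{eq:cell}) is at most $C\mu\min(\mu,\ell+\sqrt E)$. So for all $\eta,\gamma\in(0,1)$, the last term is at most
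\[
C\min\big(\ell^2,\ \ell^2x+\ell x\sqrt E\big)\le C\big(\eta E+\ell^2x+\ell^2\min(1,x^2/\eta)\big)\le C\big(\eta E+\eta^{-\gamma/2}\ell^2x^\gamma\big).
\]
Let $\gamma_0=\eps+1/2$ and $K_0=K(\eps,\gamma_0)$. Summing over $\mathcal D_j$ yields
\begin{align}\label{eq:level}
-e_j(b,\zeta)\le H_j^{\gamma_0}(z)+C\eta\,e_j(U)+C\eta^{-\gamma/2}H_j^\gamma(U).
\end{align}

We next bound $\tn z$. For any $f$, the difference $e_j(f)-e_{j+1}(f)$ equals $2^{j+2}$ times the sum over $\mathcal D_j$ of the squared distances between $f$ and its chord at the midpoint. The parallelogram law gives
\[
0\le\|u_0\|+\|u_1\|-\|u_0+u_1\|\le\|\Delta u\|^2/(\|u_0\|+\|u_1\|).
\]
Hence $e_j(z)-e_{j+1}(z)\le2(e_j(u)-e_{j+1}(u))+2H_j^{\gamma_0}(u)$. By (\ref{eq:parts}) and Lemma \ref{lem:hardy}, $\tn z^2\le C(1+K_0)\tn U^2$.

Multiply (\ref{eq:level}) by $w_j-w_{j-1}$, sum over $j$, and apply Lemma \ref{lem:hardy} to $z$ and to $U$. For any $\gamma\in(2\eps,1)$, we obtain the first inequality of (\ref{eq:ball}) with
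\[
\Gamma(\eps)=C\big(\eps K_0(1+K_0)+\eta+\eps\eta^{-\gamma/2}K(\eps,\gamma)\big).
\]
For small $\eps$, the choice $\eta=\eps$, $\gamma=1/\log(1/\eps)$ gives $\Gamma(\eps)\le C\eps\log(1/\eps)$. The second inequality follows from $[b]^2+[\zeta]^2=[u]^2-2[b,\zeta]$ and $\|b'\|,\|\zeta'\|\le\|u'\|+|\rho'|$.
\end{proof}

\subsection{Combining the Two Layers}

\begin{proof}[Proof of Theorem \ref{thm:sgl}]
Fix a line. Following \cite{WY}, we write $\xi=\xi^1+\xi^2$ with $\xi^1=\mathcal S_1(\xi)$ and $\xi^2=\mathbf P_{\mathcal B_\infty}(\xi)$. By (\ref{eq:kkt}), the nonzero entries of $\bb$ and of $\xi^1$ have the signs of the corresponding entries of $\xi$, and there $|\xi_i|>1$. Thus
\[
\xi^2\in\partial\|\bb+\xi^1\|_1,\qquad \xi^1_g\in\alpha\sqrt{n_g}\,\partial\|\bb_g\|,\qquad \xi^2\in\partial\|\bb\|_1 .
\]
We apply Lemma \ref{lem:ball} to these relations in turn, one coordinate or one group at a time, and sum. Let $u=\bb+\xi$, $Z=\tn u^2+s(\alpha_1-\alpha_0)^2$ and $\Gamma=\Gamma(\eps)$. The first relation gives
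\[
\tn{\bb+\xi^1}^2+\tn{\xi^2}^2\le C(1+\Gamma)Z .
\]
The second gives $-[\bb,\xi^1]\le C\Gamma(1+\Gamma)Z$ and $\tn{\bb}^2\le C(1+\Gamma)^2Z$. The third gives $-[\bb,\xi^2]\le\Gamma\tn{\bb+\xi^2}^2$. Altogether,
\[
-[\bb,\xi]\le\Gamma'Z,\qquad\text{where }\Gamma'=C\Gamma(1+\Gamma)^2 .
\]
By (\ref{eq:linear}), $-[\bb,\xi]=[\bb,\A\bb]$ and $[u]^2=[(\I-\A)\bb]^2\le(m-2)[\bb,\A\bb]$. With Lemma \ref{lem:lip}, this yields
\[
\big(1-(m-2)\Gamma'\big)[\bb,\A\bb]\le C\Gamma'\kappa\sigma L^2 .
\]
Suppose that $(m-2)\Gamma'<1$. Then $[\theta]^2=[\bb,\A\bb]/\tau$ is at most $L^2$ times a constant depending on $\kappa$ and $\eps$. Since $n$ is arbitrary, (\ref{eq:order}) follows for $j\ge1$. The case $j=0$ is Lemma \ref{lem:lip}.

For fixed $\eps<1/2$, the condition $(m-2)\Gamma'<1$ holds when $\kappa$ is close to $1$, which proves (ii). For (i), use $m-2\le\sqrt\kappa$ and $\Gamma'=O(\eps\log(1/\eps))$.
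\end{proof}

\section{The Interpolated Screening Rule for SGL}\label{sec:rule}

Fix a radius $r>0$ and identify the window with the unit square. InFre keeps a partition into dyadic squares, initially the window alone. The corners of the squares are the anchors. At each anchor it solves SGL, by any solver, and stores $\theta$ and $\X^T\theta$. Let $\theta_Q$ be the bilinear interpolant of $\theta$ on a square $Q$. At any point of $Q$, the vector $\mathbf c=\X^T\theta_Q$ is obtained from the stored data in $O(p)$ operations.

A request for the solution at a point $(t,\alpha)\in Q$ is served in three steps.
\begin{enumerate}
\item[\textbf{Step 1}.] Apply the two layers of \cite{WY} to the ball with center $\theta_Q(t,\alpha)$ and radius $r$:
\begin{align}
\tag{$\mathcal L_1$}\|\mathcal S_1(\mathbf c_g)\|+r\|\X_g\|<\alpha\sqrt{n_g}&\ \Rightarrow\ \text{remove group }g,\\
\tag{$\mathcal L_2$}|c_i|+r\|\x_i\|<1&\ \Rightarrow\ \text{remove feature }i.
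\end{align}
\item[\textbf{Step 2}.] Solve (\ref{eq:sgl}) on the remaining features, with the original weights $\sqrt{n_g}$. Let $\tilde\theta$ be the dual solution.
\item[\textbf{Step 3}.] If $\tilde\theta$ lies in the ball, return the solution. Otherwise split $Q$ into four squares and repeat.
\end{enumerate}
The check in Step 3 certifies the removals without reading any removed feature.

\begin{theorem}\label{thm:infre}
Let $\nu>1$ be an order given by Theorem \ref{thm:sgl}. For every sequence of requests in the window, the following hold:
\begin{enumerate}
\item Every returned solution is optimal for the full problem.
\item In the final round of a request, InFre removes every group with $\|\mathcal S_1(\X_g^T\theta)\|+2r\|\X_g\|<\alpha\sqrt{n_g}$ and every feature with $|\x_i^T\theta|+2r\|\x_i\|<1$.
\item The total number of anchors is at most $C(1+L/r)^{2/\nu}$, where $C$ depends only on $\kappa$ and $\nu$.
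\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\tilde\theta$ lies in the ball. Then it satisfies the dual constraint of every removed group. A removed feature has $\mathcal S_1(\x_i^T\tilde\theta)=0$, so it does not affect the constraint of its group. Hence $\tilde\theta\in\mathcal F^\alpha$. The reduced solution, padded with zeros, then has zero duality gap, and $\tilde\theta=\theta$. This proves (i). It also proves (ii), since $\mathcal S_1$ is nonexpansive.

Conversely, if $\theta$ lies in the ball, then (\ref{eq:kkt}) shows that the removed coefficients are zero, and so $\tilde\theta=\theta$. Thus $Q$ is split only if $\operatorname{err}(Q):=\sup_Q\|\theta-\theta_Q\|$ exceeds $r$.

Let $\Theta_l$ be the piecewise bilinear interpolant on all squares of side $2^{-l}$. On such a square, $\|\Theta_{l+1}-\Theta_l\|$ is largest at the center or at the midpoint of an edge. By (\ref{eq:chord}), it is at most the largest value of $\sqrt{E(\theta;I)}$, where $I$ ranges over the four edges and the horizontal midline. These segments lie on $O(2^l)$ lines, and each is used at most twice. By (\ref{eq:order}),
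\[
\sum_{\text{side}(Q)=2^{-l}}\ \sup_Q\|\Theta_{l+1}-\Theta_l\|^2\le CL^24^{-l\eps}.
\]
Since $\Theta_l\to\theta$ uniformly, Minkowski's inequality over $l\ge j$ gives $\sum_{\text{side}(Q)=2^{-j}}\operatorname{err}(Q)^2\le CL^24^{-j\eps}$. The number of splits is therefore at most
\[
\sum_{j\ge0}\min\big\{4^j,\ C(L/r)^24^{-j\eps}\big\}\le C(1+L/r)^{2/\nu}.
\]
Each split adds at most five anchors.
\end{proof}

\begin{remark}
Let $\X$ have independent $\mathcal N(0,1/N)$ entries, as in the first simulation of \cite{WY} up to scaling. If $s\log(ep/s)=o(N)$, then with high probability $\kappa=1+o(1)$ for all sets of at most $s$ features \cite{RIP}. For $L=O(\sqrt s)$ and constant $r$, InFre then needs $s^{2/3+o(1)}$ anchors, while the first-order bound is $O(s)$.
\end{remark}

\section{The Exact Exponent for Lasso and Nonnegative Lasso}\label{sec:lasso}

\begin{theorem}\label{thm:lasso}
For Lasso and nonnegative Lasso under assumption (\ref{eq:cond}), the dual solution has order $\nu$ for every $\nu<\nu^*(\kappa)$.
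\end{theorem}

\subsection{A Sharp Inequality for Soft Thresholding}

Fix $\eps\in(0,1/2)$ and let $\varphi=\pi\eps$. For compactly supported step functions, possibly complex, define
\[
h(f,g)=\frac1\pi\int_0^\infty\omega^{2\eps}\hat f(\omega)\overline{\hat g(\omega)}\,d\omega .
\]
This form is finite, Hermitian and positive semidefinite. For real functions, $\ip fg_\eps=\operatorname{Re}h(f,g)$ is the inner product of the homogeneous Sobolev space of order $\eps$. We write $\|\cdot\|_\eps$ for its norm.

\begin{lemma}\label{lem:sharp}
Let $b,\zeta:\R\to\R$ be continuous and piecewise linear, with finitely many pieces and compactly supported derivatives. Suppose that $b(x)(\zeta(x)-\zeta(x'))\ge0$ for all $x,x'$. Then
\[
-2\ip{b'}{\zeta'}_\eps\le\sin(\pi\eps)\big(\|b'\|_\eps^2+\|\zeta'\|_\eps^2\big).
\]
\end{lemma}

\begin{proof}
Write $b'=P+Q$, where $P$ is the restriction of $b'$ to the set where $|b|$ increases, and $Q$ is its restriction to the set where $|b|$ decreases. Let $Z=\zeta'$. Where $b\ne0$, the function $\zeta$ is at its maximum or its minimum. So $P$, $Q$ and $Z$ have disjoint supports, up to finitely many points.

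Let $k(x)=c_\eps x^{-1-2\eps}$ with $c_\eps=\frac1\pi\int_0^\infty\omega^{2\eps}e^{-\omega}d\omega$. For real step functions with disjoint supports, let
\[
T(f,g)=\iint_{x<x'}f(x)g(x')k(x'-x)\,dx\,dx'.
\]
This converges absolutely because $2\eps<1$. We have $\frac1\pi\int_0^\infty\omega^{2\eps}e^{-(\eta-ix)\omega}d\omega=c_\eps(\eta-ix)^{-1-2\eps}$. Letting $\eta\downarrow0$ and using dominated convergence, we get
\begin{align}\label{eq:kernel}
h(f,g)=q\,T(f,g)+\bar q\,T(g,f),\qquad q=ie^{i\varphi}.
\end{align}
In particular, $\ip fg_\eps=-\sin\varphi\,(T(f,g)+T(g,f))$.

Let $W=Z-qP-\bar qQ$. We expand $h(W,W)$ by (\ref{eq:kernel}), using $\operatorname{Re}q^2=-\cos2\varphi$ and $\operatorname{Re}q^3=\sin3\varphi$. The three cross terms are
\[
2\cos2\varphi\,T(P,Z)-2T(Z,P),\quad 2\cos2\varphi\,T(Z,Q)-2T(Q,Z),\quad 2\sin3\varphi\,T(P,Q)-2\sin\varphi\,T(Q,P).
\]
Therefore
\begin{align*}
0\le h(W,W)={}&\|b'\|_\eps^2+\|\zeta'\|_\eps^2+\frac{2\ip{b'}{\zeta'}_\eps}{\sin\varphi}\\
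&+4\cos^2\varphi\,\big(T(P,Z)+T(Z,Q)+2\sin\varphi\,T(P,Q)\big).
\end{align*}
It remains to show that the three values of $T$ in the last line are nonpositive.

If $b(x)\ne0$, integration by parts gives
\begin{align*}
\int_x^\infty Z(x')k(x'-x)\,dx'&=\int_0^\infty(\zeta(x+z)-\zeta(x))\,|k'(z)|\,dz,\\
\int_{-\infty}^xZ(x')k(x-x')\,dx'&=\int_0^\infty(\zeta(x)-\zeta(x-z))\,|k'(z)|\,dz .
\end{align*}
By hypothesis, the first integral has the sign of $-b(x)$ and the second has the sign of $b(x)$, or they vanish. Since $P$ has the sign of $b$ and $Q$ has the sign of $-b$, we get $T(P,Z)\le0$ and $T(Z,Q)\le0$.

For $T(P,Q)$ we use level sets. For each level $a>0$, consider the components $I=(l_I,r_I)$ of $\{|b|>a\}$, and let $\chi_I$ be the sign of $b$ on $I$. Let $dI$ denote summation over the components followed by integration over $a$. The coarea formula gives
\[
P=\int\chi_I\delta_{l_I}\,dI,\qquad Q=-\int\chi_I\delta_{r_I}\,dI,
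\]
where an infinite endpoint contributes nothing. Set $k(\infty)=0$, and $k(x)=0$ for $x\le0$. Then
\[
-2T(P,Q)=\iint\chi_I\chi_J\big(k(r_J-l_I)+k(r_I-l_J)\big)\,dI\,dJ .
\]
Two components are either disjoint or nested. If they are disjoint, the bracket equals $k(\operatorname{diam}(I\cup J))$. If they are nested, it is at least this number, and $\chi_I\chi_J=1$. Finally,
\[
k(\operatorname{diam}(I\cup J))=\iint_{x<x'}1_{\{I\subset(x,x')\}}1_{\{J\subset(x,x')\}}\,k''(x'-x)\,dx\,dx'.
\]
All integrals converge absolutely, since $T(|P|,|Q|)<\infty$. Hence
\[
-2T(P,Q)\ge\iint_{x<x'}\Big(\int\chi_I1_{\{I\subset(x,x')\}}\,dI\Big)^2k''(x'-x)\,dx\,dx'\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lasso}]
We may assume that $\nu>1$. Since $\sin(2\arctan\kappa^{-1/2})=2/m$, the hypothesis on $\nu$ says that $2/\sin\varphi>m$.

The path is piecewise linear with finitely many pieces, because each sign pattern holds on an interval and determines $\bb$ there by a nonsingular linear system. Extend $\bb$ and $\xi$ continuously by constants outside $[0,1]$. In both models, each pair $(b_i,\xi_i)$ satisfies the hypothesis of Lemma \ref{lem:sharp}. By (\ref{eq:linear}),
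\[
\xi'=\mathbf g-\A\bb',\qquad \mathbf g=(t_1-t_0)\X_S^T\y\,1_{[0,1]} .
\]
With constants depending on $\kappa$ and $\nu$, we have $\|\mathbf g\|_\eps^2\le C\tau L^2$. Summing Lemma \ref{lem:sharp} over $i\in S$ gives
\[
\frac2{\sin\varphi}\ip{\bb'}{\A\bb'}_\eps\le\ip{\bb'}{(\I+\A^2)\bb'}_\eps+C\|\bb'\|_\eps\|\mathbf g\|_\eps+\|\mathbf g\|_\eps^2 .
\]
The norm $\|\bb'\|_\eps$ is finite, $\I+\A^2\preceq m\A$, and $m<2/\sin\varphi$. Therefore $\|\bb'\|_\eps^2\le C\|\mathbf g\|_\eps^2\le C\tau L^2$.

By Plancherel's theorem, $\|\bb'\|_\eps^2$ is a constant multiple of $\iint\|\bb'(x)-\bb'(x')\|^2|x-x'|^{-1-2\eps}$. Thus
\[
e_j(\bb)=2^{j-1}\sum_{I\in\mathcal D_j}\iint_{I\times I}\|\bb'(x)-\bb'(x')\|^2\,dx\,dx'\le C4^{-j\eps}\tau L^2 .
\]
The theorem follows from $e_j(\theta)\le\sqrt\kappa\,e_j(\bb)/\tau$.
\end{proof}

\subsection{The Screening Rule and the Approximate Path}

For these two models no final check is needed, because two anchors determine a safe ball between them. For an interval $I$ of values of $t$, let
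\[
R(I)^2=\tfrac14\ip{\Delta\theta}{\Delta t\,\y-\Delta\theta}.
\]

\begin{corollary}\label{cor:lasso}
For Lasso and nonnegative Lasso, the following hold:
\begin{enumerate}
\item For every design and every $t\in I$, the dual solution is within $R(I)$ of the linear interpolant $\bar\theta$. The interpolated pair $(\bar\beta,\bar\theta)$ is feasible, and its duality gap in (\ref{eq:sgl}) is at most $R(I)^2$.
\item Assume (\ref{eq:cond}) and let $1\le\nu<\nu^*(\kappa)$. Bisecting the window until every interval has $R(I)\le r$ creates at most $C(1+L/r)^{1/\nu}$ anchors, where $C$ depends only on $\kappa$ and $\nu$.
\end{enumerate}
In particular, $O((1+L^2/\delta)^{1/(2\nu)})$ linear pieces give duality gap $\delta$ on the whole window.
\end{corollary}

\begin{proof}
The dual solution is the projection of $t\y$ onto a polyhedron. On each linear piece, $d\theta/dt$ is thus an orthogonal projection of $\y$, and $\|d\theta/dt\|^2=\ip{\y}{d\theta/dt}$. Integration gives $E(\theta;I)=4R(I)^2$, and (\ref{eq:chord}) gives the ball.

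The interpolants are feasible by convexity, and $\bar\theta=t\y-\X\bar\beta$. So their gap is $\|\bar\beta\|_1-\ip{\bar\theta}{\X\bar\beta}$. At both anchors, $\|\beta\|_1=\ip{\theta}{\X\beta}$. At relative position $x\in[0,1]$, convexity of the norm then bounds the gap by $x(1-x)\ip{\Delta\theta}{\X\Delta\beta}\le R(I)^2$.

By Theorem \ref{thm:lasso}, at most $\min\{2^j,C(L/r)^22^{-j(2\nu-1)}\}$ intervals of $\mathcal D_j$ are bisected. Summing over $j$ gives (ii).
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section, all constants depend only on $\kappa$ and $\nu$.

\begin{theorem}\label{thm:lower}
Let $\kappa>1$ and $\nu>\nu^*(\kappa)$. For each of the three models and every large $n$, there is an instance that satisfies (\ref{eq:cond}), has column norms between two positive constants, and has $L\le Cn^\nu$, such that
\[
\sup_{\rm window}\operatorname{dist}(\theta,\mathcal V)>3\qquad\text{for every subspace $\mathcal V$ with }\dim\mathcal V\le cn^d .
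\]
\end{theorem}

Interpolants lie in the span of the solutions at the anchors. So Theorem \ref{thm:lower} shows that Theorems \ref{thm:sgl}, \ref{thm:infre} and \ref{thm:lasso} and Corollary \ref{cor:lasso} cannot hold with any $\nu>\nu^*(\kappa)$. It also applies to rules of quite different kinds.

\begin{corollary}\label{cor:lower}
Pad the instance with sufficiently many zero rows, and add a unit feature $\x$ as a group of its own. Consider a deterministic safe rule that knows the rest of the instance and accesses $\x$ by at most $cn^d$ adaptively chosen inner products. There is an $\x$ orthogonal to $\y$ and to all other features that the rule fails to discard at some point of the window.
\end{corollary}
\begin{proof}
Answer every query with $0$, and let $\mathcal V$ be the span of the queries. Some unit $\x$ is orthogonal to $\mathcal V$, to $\y$ and to the other features. Choose a parameter with $\operatorname{dist}(\theta,\mathcal V)>3$, and let $\tilde\x$ be the normalized component of $\theta$ orthogonal to $\mathcal V$. Both features agree with the answers. Since $\tilde\x^T\theta>3\ge1+\alpha$, the feature $\tilde\x$ would be active in every solution. So the rule cannot discard $\x$.
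\end{proof}

To prove the theorem, we first prescribe the coefficients and the dual slacks as functions of the parameters. We then find a Gram matrix that relates them, using the following result.

\begin{proposition}\label{prop:krein}\textup{\cite{Krein}}
Let $\mathcal V$ be a subspace of $\R^q$, and let $\mathbf T:\mathcal V\to\R^q$ be linear with $\ip{\mathbf Tv}{w}=\ip{v}{\mathbf Tw}$ for $v,w\in\mathcal V$. Then $\mathbf T$ extends to a symmetric $q\times q$ matrix of the same norm.
\end{proposition}

\subsection{Prescribing the Solution Surface}

We may decrease $\nu$, so assume that $\nu<3/2$. Choose $\kappa_1\in(1,\kappa)$ with $\nu^*(\kappa_1)<\nu$, and let $m_1=\kappa_1^{1/2}+\kappa_1^{-1/2}$. Then $m_1\sin(\pi\eps)>2$.

\begin{lemma}\label{lem:surface}
For every large $n$ there are $q\le Cn^{2\nu}$, maps $\mathbf f,\mathbf g:[0,1]^d\to\R_+^q$, an affine map $\mathbf k$ with coefficients of norm at most $C$, and a symmetric matrix $\A_1$ with eigenvalues in $[\kappa_1^{-1/2},\kappa_1^{1/2}]$, such that:
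\begin{enumerate}
\item $f_jg_j=0$, $g_j\le n^{-\nu}$ and $\|\mathbf f\|\le C$ everywhere.
\item $\|\mathbf g-\A_1\mathbf f-\mathbf k\|_{L^2}\le Cn^{-\nu}$.
\item If $C\le l\le n$ and $\dim\mathcal V\le cl^d$, then $\|\operatorname{dist}(\mathbf f,\mathcal V)\|_{L^2}\ge cl^{-\nu}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: one profile.} For functions $f,g$ on $\R^d$, let $F=m_1\operatorname{Re}(\hat f\,\overline{\hat g})-|\hat f|^2-|\hat g|^2$. We find smooth, nonnegative, compactly supported $f,g$ with $fg=0$ and
\begin{align}\label{eq:profile}
\int|\omega|^{2\nu}F(\omega)\,d\omega>0 .
\end{align}
For $d=1$, start with $f(x)=x_+^\gamma e^{-x}$ and $g(x)=f(-x)$, where $\gamma>\eps+1/2$. Then $\hat f$ is a positive multiple of $(1+i\omega)^{-\gamma-1}$, and
\[
F=|\hat f|^2\big(m_1\cos(2(\gamma+1)\arctan\omega)-2\big).
\]
As $\gamma\downarrow\eps+1/2$ and $|\omega|\to\infty$, the bracket tends to $m_1\sin(\pi\eps)-2>0$. The integral $\int|\omega|^{2\nu}|\hat f|^2$ is finite. It tends to infinity as $\gamma\downarrow\eps+1/2$, while its part over any bounded set stays bounded. So (\ref{eq:profile}) holds for some $\gamma$. Mollifying with a kernel supported in $(0,\infty)$ and cutting off approximates $f$ in $H^\nu$, and hence preserves (\ref{eq:profile}).

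For $d=2$, multiply both functions by $\chi(x_2/R)$, where $\chi\ge0$ is a smooth bump. Dominated convergence gives (\ref{eq:profile}) for large $R$. After a dilation, both supports lie in the open ball of radius $1/2$.

\textbf{Step 2: all scales and positions.} As a function of $\log|\omega|$ and the direction of $\omega$, the quantity $|\omega|^{2\nu+d}F(\omega)$ is continuous and decays exponentially at both ends. Its integral is positive by (\ref{eq:profile}). So all sufficiently fine and long Riemann sums are positive, uniformly over shifts of the grid. That is, there are $\vartheta<1$, $K$, and a finite group $\mathcal O$ of orthogonal maps containing $-\I$, such that
\begin{align}\label{eq:spectrum}
\sum_{h,O}h^{2\nu+d}F(hO\omega)\ge c|\omega|^{-2\nu-d}\qquad\text{for }K\le|\omega|\le n .
\end{align}
Here $O\in\mathcal O$, and $h$ ranges over the powers of $\vartheta$ in $[1/(Kn),1]$. The same decay gives
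\begin{align}\label{eq:tail}
\sum_{h,O}h^{2\nu+d}\big(|\hat f|^2+|\hat g|^2\big)(hO\omega)\le C|\omega|^{-2\nu-d}\qquad\text{for }\omega\ne0 .
\end{align}

For $j=(h,O,x_0)$ with $x_0\in\{0,\frac1n,\dots,\frac{n-1}n\}^d$, let $f_j$ be the $\Z^d$-periodization of
\[
n^{-d/2}h^{\nu-d/2}f\big(O(x-x_0)/h\big),
\]
and define $g_j$ from $g$ in the same way. There are $O(n^d\log n)$ such pairs, and $f_jg_j=0$. Since $2\nu>d$, we have $\sum_j\sup(f_j^2+g_j^2)\le C$. The Fourier coefficient of $f_j$ at $\omega\in2\pi\Z^d$ is
\[
n^{-d/2}h^{\nu+d/2}e^{-i\ip{\omega}{x_0}}\hat f(hO\omega).
\]
For distinct frequencies of norm at most $n$, the factors $e^{-i\ip{\omega}{x_0}}$ are orthogonal as functions of $x_0$.

Let $\psi$ be the piecewise linear interpolant of $z\mapsto e^{iz}$ on the grid $\Z/n$. Let $\psi_\omega(x)=\psi(\ip\omega x)$ if $|\omega|<K$, and $\psi_\omega(x)=e^{i\ip\omega x}$ otherwise. Define $\tilde f_j$ and $\tilde g_j$ by truncating the Fourier series to $|\omega|\le n$ and replacing each exponential by $\psi_\omega$. The interpolation error is $O(n^{-2})$, so (\ref{eq:tail}) gives
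\begin{align}\label{eq:trunc}
\sum\nolimits_j\big(\|f_j-\tilde f_j\|_{L^2}^2+\|g_j-\tilde g_j\|_{L^2}^2\big)\le Cn^{-2\nu}.
\end{align}

\textbf{Step 3: low frequencies.} For each frequency with $0<|\omega|<K$ and each $z\in\Z/n$ with $|z|\le2K$, add the pair
\[
f_j=\tilde f_j=Mn^{-1/2}(\ip\omega x-z)_+,\qquad g_j=\tilde g_j=Mn^{-1/2}(\ip\omega x-z)_- ,
\]
where $M$ is a constant chosen below. There are $O(n)$ new pairs.

Let $\phi\in L^2([0,1]^d)$ be real and orthogonal to the affine functions. Put $u_\phi=(\int\tilde f_j\phi)_j$, $v_\phi=(\int\tilde g_j\phi)_j$ and $\phi_\omega=\int\psi_\omega\phi$. For two such functions $\phi$ and $\chi$, the pairs of Step 2 contribute
\[
\sum_{0<|\omega|\le n}\ \sum_{h,O}h^{2\nu+d}\big(\hat f\,\overline{\hat g}\big)(hO\omega)\ \phi_\omega\overline{\chi_\omega}
\]
to $\ip{u_\phi}{v_\chi}$. The inner sum is real and even in $\omega$, because $-\I\in\mathcal O$. The new pairs give equal entries in $u_\phi$ and $v_\phi$, because $f_j-g_j$ is affine. So $\ip{u_\phi}{v_\chi}$ is symmetric in $\phi$ and $\chi$. By (\ref{eq:spectrum}) and (\ref{eq:tail}),
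\[
m_1\ip{u_\phi}{v_\phi}-\|u_\phi\|^2-\|v_\phi\|^2\ge\sum_{0<|\omega|<K}\bigg(\frac{(m_1-2)M^2}{n}\sum_z\Big(\int(\ip\omega x-z)_+\phi\Big)^2-C|\phi_\omega|^2\bigg).
\]
For these $\omega$, the function $\psi_\omega$ is an affine function plus a combination of the $(\ip\omega x-z)_+$ with coefficients of size at most $1/n$. By the Cauchy--Schwarz inequality, the right side is nonnegative when $M$ is large enough. Consequently,
\[
\|v_\phi-u_\phi\|\le\sqrt{\frac{m_1-2}{m_1+2}}\,\|v_\phi+u_\phi\|=\frac{\sqrt{\kappa_1}-1}{\sqrt{\kappa_1}+1}\,\|v_\phi+u_\phi\| .
\]

\textbf{Step 4: the matrix.} Replace pair $j$ by $R_j=1+\lfloor n^{2\nu}\sup g_j^2\rfloor$ copies, each divided by $\sqrt{R_j}$. This is an isometry, so it preserves all of the above. It gives (i), with $q\le Cn^{2\nu}$.

By Step 3, the map $u_\phi+v_\phi\mapsto v_\phi-u_\phi$ is well defined and symmetric. Extend it to a matrix $\mathbf T$ by Proposition \ref{prop:krein}, and let $\A_1=(\I+\mathbf T)(\I-\mathbf T)^{-1}$. This matrix has the required eigenvalues, and $\A_1u_\phi=v_\phi$ for all $\phi$. Hence $\mathbf k=\tilde{\mathbf g}-\A_1\tilde{\mathbf f}$ is affine. Its $L^2$ norm is bounded, and so are its coefficients. Now (ii) follows from (\ref{eq:trunc}).

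For (iii), consider the real trigonometric polynomials $\phi$ with frequencies $K\le|\omega|\le l$. They form a space of dimension at least $2cl^d$. Since $F\le m_1^2|\hat f|^2/4$, inequality (\ref{eq:spectrum}) gives $\|\int\mathbf f\phi\|^2\ge c'l^{-2\nu-d}\|\phi\|_{L^2}^2$ on this space. On a subspace of dimension at least $cl^d$, the vector $\int\mathbf f\phi$ is orthogonal to $\mathcal V$. Bessel's inequality for an orthonormal basis of that subspace gives $\int\operatorname{dist}(\mathbf f,\mathcal V)^2\ge cc'l^{-2\nu}$.
\end{proof}

\subsection{Realizing the Surface by a Design Matrix}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $a=n^\nu$. Put $(t,\alpha)=(1+x_1,1+x_2)$ if $d=2$, and $(t,\alpha)=(1+x_1,0)$ if $d=1$. Write $a\mathbf k=\mathbf k_0+t\mathbf k_1+\alpha\mathbf k_2$ with $\|\mathbf k_i\|\le Ca$.

We use $q$ main features, each a group of its own. We add $2R$ auxiliary features, with $R=\lceil M_1a^2\rceil$, whose role is to produce the affine term. Half of them are singleton groups. Each of the others is placed in a group of size four, together with three unit features orthogonal to everything else. These extra features are never active, and we leave them out of $S$. The auxiliary features then have penalty weights $\one+\alpha\mathbf w$, where $\mathbf w$ has $R$ entries equal to $1$ and $R$ entries equal to $2$.

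Let $\D$ be the $q\times2R$ matrix with rows in $\operatorname{span}(\one,\mathbf w)$ such that $\D\one=\one-\mathbf k_0$ and $\D\mathbf w=\one-\mathbf k_2$. Then $\|\D\|\le Ca/\sqrt R$. Define
\[
\Sigma=\begin{pmatrix}\A_1+\D\D^T&\D\\ \D^T&\I\end{pmatrix},\qquad
\mathbf z=\begin{pmatrix}M_2\D\one-\mathbf k_1\\ M_2\one\end{pmatrix},\qquad \X_S=\Sigma^{1/2},\qquad \y=\Sigma^{-1/2}\mathbf z .
\]
For a large constant $M_1$, the matrix $\Sigma$ is so close to $\operatorname{diag}(\A_1,\I)$ that its eigenvalues lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Also $\|\y\|\le Ca$ and $s\le Ca^2$, so $L\le Ca$.

Consider the candidates
\[
\beta^\circ=\begin{pmatrix}a\mathbf f\\ tM_2\one-\one-\alpha\mathbf w-a\D^T\mathbf f\end{pmatrix},\qquad
\xi^\circ=\begin{pmatrix}(1+\alpha)\one-a\mathbf g\\ \one+\alpha\mathbf w\end{pmatrix}.
\]
The vector $a\D^T\mathbf f$ has norm $O(a)$ and is constant on each half, so its entries are bounded. The lower block of $\beta^\circ$ is therefore positive for a large constant $M_2$. By Lemma \ref{lem:surface}(i), $\xi^\circ$ is then a subgradient of the penalty at $\beta^\circ$, in each of the three models. A direct computation gives
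\[
t\mathbf z-\Sigma\beta^\circ-\xi^\circ=\begin{pmatrix}a(\mathbf g-\A_1\mathbf f-\mathbf k)\\0\end{pmatrix}.
\]
By strong convexity and Lemma \ref{lem:surface}(ii), the true solution satisfies $\|\beta_S-\beta^\circ\|_{L^2}\le C$.

Suppose that $\theta$ is within $3$ of $\mathcal V$ on the whole window. Since $\X_S\beta_S=t\y-\theta$, the vector $\beta_S$ stays within $C$ of a subspace of dimension $\dim\mathcal V+1$. Hence $a\mathbf f$ is within $C$ of such a subspace in $L^2$. Take $l=\eta n$ in Lemma \ref{lem:surface}(iii). If $\dim\mathcal V+1\le c(\eta n)^d$, we get $c\eta^{-\nu}\le C$. This is false for a small constant $\eta$.
\end{proof}

\section{Conclusion}

The decomposition behind two-layer screening also controls how the solutions depend on the parameters. For Lasso and nonnegative Lasso, it gives the exact order of smoothness $1+\frac2\pi\arctan\kappa^{-1/2}$, and with it the optimal exponent for screening or approximating a whole path. For SGL, it gives an exact method that covers both parameters with polynomially fewer anchors than the first-order bound.

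The results have three limits. For SGL with fixed $\kappa>1$, the best value of $\nu-1$ is determined only up to a factor $O(\log2\kappa)$. The condition number refers to all features that are active somewhere in the window, not to one active set at a time. Finally, our bounds count anchors and do not include the cost of the solver run at each anchor. Sharpening the first two points, and treating three or more parameters, are natural next problems.

{\small
\begin{thebibliography}{99}
\bibitem{RIP} R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin. A simple proof of the restricted isometry property for random matrices. \emph{Constr. Approx.}, 28, 2008.
\bibitem{BM} G.~Bourdaud and Y.~Meyer. Fonctions qui op\`erent sur les espaces de Sobolev. \emph{J. Funct. Anal.}, 97, 1991.
\bibitem{ElGhaoui} L.~El~Ghaoui, V.~Viallon, and T.~Rabbani. Safe feature elimination in sparse supervised learning. \emph{Pacific J. Optim.}, 8, 2012.
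\bibitem{Fercoq} O.~Fercoq, A.~Gramfort, and J.~Salmon. Mind the duality gap: safer rules for the Lasso. In \emph{ICML}, 2015.
\bibitem{Giesen} J.~Giesen, J.~K. M\"uller, S.~Laue, and S.~Swiercy. Approximating concavely parameterized optimization problems. In \emph{NIPS}, 2012.
\bibitem{HS} H.~Helson and G.~Szeg\H{o}. A problem in prediction theory. \emph{Ann. Mat. Pura Appl.}, 51, 1960.
\bibitem{Krein} M.~G. Krein. The theory of self-adjoint extensions of semi-bounded Hermitian transformations and its applications, I. \emph{Mat. Sbornik}, 20, 1947.
\bibitem{Larsson} J.~Larsson. Look-ahead screening rules for the Lasso. arXiv:2105.05648, 2021.
\bibitem{MairalYu} J.~Mairal and B.~Yu. Complexity analysis of the Lasso regularization path. In \emph{ICML}, 2012.
\bibitem{Meyers} N.~G. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. \emph{Ann. Scuola Norm. Sup. Pisa}, 17, 1963.
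\bibitem{MN} R.~Musina and A.~I. Nazarov. A note on truncations in fractional Sobolev spaces. \emph{Bull. Math. Sci.}, 9, 2019.
\bibitem{NdiayeSGL} E.~Ndiaye, O.~Fercoq, A.~Gramfort, and J.~Salmon. GAP safe screening rules for Sparse-Group Lasso. In \emph{NIPS}, 2016.
\bibitem{NdiayeGrid} E.~Ndiaye, T.~Le, O.~Fercoq, J.~Salmon, and I.~Takeuchi. Safe grid search with optimal complexity. In \emph{ICML}, 2019.
\bibitem{PS} L.~C. Piccinini and S.~Spagnolo. On the H\"older continuity of solutions of second order elliptic equations in two variables. \emph{Ann. Scuola Norm. Sup. Pisa}, 26, 1972.
\bibitem{Simon} N.~Simon, J.~Friedman, T.~Hastie, and R.~Tibshirani. A sparse-group lasso. \emph{J. Comput. Graph. Statist.}, 22, 2013.
\bibitem{EDPP} J.~Wang, P.~Wonka, and J.~Ye. Lasso screening rules via dual polytope projection. \emph{J. Mach. Learn. Res.}, 16, 2015.
\bibitem{WY} J.~Wang and J.~Ye. Two-layer feature reduction for Sparse-Group Lasso via decomposition of convex sets. arXiv:1410.4210, 2014.
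\bibitem{Xiang} Z.~J. Xiang, Y.~Wang, and P.~J. Ramadge. Screening tests for Lasso problems. arXiv:1405.4897, 2014.
\end{thebibliography}}

\end{document}
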